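# Distributionally Robust Optimization under Directional Deviations and its Sharp Gaussian Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multistage linear programs with fixed recourse, nested information and $M$ worst-case expectation constraints. The uncertainties have known means and a common bound on their forward and backward deviations. Each constraint has its own worst-case distribution, so no single distribution need represent the problem. We show that its value nevertheless lies between those of two stochastic programs with independent Gaussian noise. The conservative program inflates the noise by a factor $\alpha$ and adds $\varepsilon$ times the upper semideviation to each expectation, a relative change of at most $\varepsilon$ for nonnegative costs. For independent uncertainties, $\alpha=O(\sqrt{\log\log M}/\varepsilon)$ suffices. If each stage reveals a conditionally sub-Gaussian vector, with arbitrary dependence among its components, $\alpha=O(\sqrt{\log M}/\varepsilon)$ suffices. The constants do not depend on the data or on the numbers of stages, uncertainties, variables and hard constraints. For fixed $\varepsilon$, both orders are optimal. The robust here-and-now decision is that of the Gaussian program, while the robust recourse rule comes from an existence argument.

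## 1 Introduction

Stochastic programming asks the modeler for the distribution of the uncertainties. The minimax approach, which goes back to Scarf [21], asks only for a family that contains it. When there is one worst-case expectation and the family is convex, the two approaches are closely related: under regularity conditions, the minimax problem is a stochastic program for a least favorable distribution (Shapiro and Kleywegt [22]).

Goh and Sim [11] studied a richer model, in which worst-case expectations of non-anticipative recourse decisions also appear in the constraints. Each constraint then faces its own adversary, and the reduction to one distribution is lost. Building on Ben-Tal et al. [3] and Chen et al. [8], they approximated the model with segregated and deflected linear decision rules. Bertsimas et al. [5] developed this approach further. The loss from decision rules can be estimated on a given stochastic program (Kuhn et al. [14]), and has dimension-dependent bounds for robust covering problems (Bertsimas and Goyal [4]). These results do not say how far the distributionally robust model itself is from a stochastic program.

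Two kinds of comparison are known. For independent uncertainties with known means and *bounded* supports, a two-point distribution is worst for all convex costs at once (Madansky [17]; see also Postek et al. [20]). The directional deviations of Chen et al. [7] allow unbounded supports, and the relevant result is then the sub-Gaussian comparison theorem of Talagrand [24]. Van Handel [25], using ideas of Liu [16], recently strengthened it to all convex functions; see also Song and Talagrand [23]. That theorem handles one recourse stage and one expectation. With several expectations it supplies a different decision rule for each distribution, whereas the modeler needs one rule for all of them.

In this paper we determine the cost of insisting on one rule. We assume fixed recourse, nested information, known means and a common bound on the directional deviations. Our contributions are as follows.

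1. For independent uncertainties, the model with $M$ expectation constraints is safely approximated by a Gaussian stochastic program, with noise inflated by $O(\sqrt{\log\log M}/\varepsilon)$ and a semideviation margin $\varepsilon$. No other parameter of the instance enters the bound.

2. If each stage reveals a vector that is sub-Gaussian given the past, the same holds with inflation $O(\sqrt{\log M}/\varepsilon)$.

3. Both orders are optimal for fixed $\varepsilon$. For nonnegative costs, with a factor of two allowed in the expectations, they are also the exact orders of the gap between knowing and not knowing the distribution.

Sections 2 and 3 describe the optimization problem and the model of uncertainty. Section 4 presents the Gaussian approximation, and Section 5 the bounds behind it. Section 6 shows that the approximation is sharp, and Section 7 concludes. Proofs are collected in Appendices A, B and C.

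**Notations** We write $[M]=\{1,\dots,M\}$ and $x^+=\max\{x,0\}$. A prime denotes transposition and $|\cdot|$ the Euclidean norm. The standard Gaussian law on $\Re^n$ is $\gamma_n$; we abbreviate $\gamma_N$ to $\gamma$ and let $\tilde g\sim\gamma$. For a law $\mu$, the relation $\mu\le B\gamma$ means that its density with respect to $\gamma$ is at most $B$.

## 2 Linear Optimization with Worst-Case Expectations

### 2.1 General Model

The uncertainties $\tilde z=(\tilde z^1,\dots,\tilde z^K)$ are revealed in $K$ stages, with $\tilde z^k\in\Re^{n_k}$ and $N=\sum_k n_k$. We write $z^{[k]}=(z^1,\dots,z^k)$. The here-and-now decision is $x$. A decision rule $y=(y^1,\dots,y^K)$ is *non-anticipative* if each $y^k$ is a measurable function of $z^{[k]}$. A stage may have no decisions. The hard constraints are

$$T(z)x+\sum_{k=1}^K U^ky^k=v(z),\qquad \underline y\le y\le\overline y,\qquad x\ge0,\tag{2.1}$$

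where $T(\cdot)$ and $v(\cdot)$ are affine and the bounds may be infinite. Let $f_l(y)=\sum_k d^{l,k\prime}y^k$ for $l=0,\dots,M$. For a family $\mathbb F$ of distributions, consider

$$\begin{array}{rll}Z^*=\inf& c^{0\prime}x+\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}f_0(y(\tilde z))\\ \text{s.t.}& c^{l\prime}x+\sup_{\mathbb P\in\mathbb F}\mathrm E_{\mathbb P}f_l(y(\tilde z))\le b_l&\forall l\in[M]\\ &(x,y(\tilde z),\tilde z)\text{ satisfies (2.1) almost surely}&\forall\mathbb P\in\mathbb F.\end{array}\tag{2.2}$$

The infimum is over $x$ and over non-anticipative rules that are integrable under each $\mathbb P\in\mathbb F$. This is the model of [11] with nested information sets. An infeasible problem has value $+\infty$.

### 2.2 Motivation

Expectation constraints express limits on expected shortages, piecewise-linear disutilities and CVaR [11, Section 2.2]. An inventory system may have one for every product, location and period, so the dependence on $M$ matters.

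Suppose that constraint $l$ is threatened by a distribution $\mathbb P^l$. A rule designed for the average of these distributions may exceed its budget under $\mathbb P^l$ by a factor of $M$. We will see that a very small inflation of the noise removes this factor.

## 3 Model of Uncertainty

For $\sigma>0$, let $\mathbb F(\sigma)$ consist of all distributions such that

$$\mathrm E\left(\exp(\theta'\tilde z^k)\,\middle|\,\tilde z^{[k-1]}\right)\le\exp(\sigma^2|\theta|^2/2)\qquad\forall\theta\in\Re^{n_k},\ k\in[K].\tag{3.1}$$

This family is convex. Its members have mean zero and satisfy $\mathrm E\,e^{\theta'\tilde z}\le e^{\sigma^2|\theta|^2/2}$ for $\theta\in\Re^N$. We distinguish two cases.

**Scalar stages.** Here every $n_k=1$, and (3.1) says that the conditional forward and backward deviations are at most $\sigma$. This case covers independent uncertainties under any nested information sets: order the components so that each information set is an initial segment, and make each component a stage. We set $\omega(M)=\sqrt{\ln\ln(M+16)}$.

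**Vector stages.** Here the $n_k$ are arbitrary, and so is the dependence within a stage, subject to (3.1). We set $\omega(M)=\sqrt{\ln(M+16)}$.

The family allows rare large shocks. For $N=1$,

$$\text{the law with mass }p/2\text{ at each of }\pm s\text{ and }1-p\text{ at }0\text{ lies in }\mathbb F(1)\text{ if }p\le e^{-s^2}.\tag{3.2}$$

This follows by comparing power series, since $ps^{2j}/(2j)!\le j!/(2j)!\le1/(2^jj!)$.

We use the following known result.

**Comparison Theorem** ([25, Theorem 1.1 and Corollary 1.2]) *There is a universal constant $c_\star\ge1$ with the following property. Let $X\in\Re^n$ be centered, with $\mathbb P(|\theta'X|>s)\le2e^{-s^2/2}$ for all unit vectors $\theta$ and $s\ge0$. Let $G\sim\gamma_n$. Then $\mathrm E F(X)\le\mathrm EF(c_\star G)$ for every convex $F$, and $X,G$ can be coupled so that $X=c_\star\mathrm E(G\mid X)$.*

## 4 Gaussian Approximation of the General Model

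### 4.1 The Approximation

For an integrable random variable $Y$, let

$$\mathcal R_\varepsilon(Y)=\mathrm EY+\varepsilon\,\mathrm E(Y-\mathrm EY)^+$$

be the mean-semideviation risk measure [19]. It is convex, and $\mathcal R_\varepsilon(Y)\le(1+\varepsilon)\mathrm EY$ when $Y\ge0$. Over $x$ and integrable non-anticipative rules $\hat y$, define

$$\begin{array}{rll}Z_G(\alpha,\varepsilon)=\inf& c^{0\prime}x+\mathcal R_\varepsilon(f_0(\hat y(\tilde g)))\\ \text{s.t.}& c^{l\prime}x+\mathcal R_\varepsilon(f_l(\hat y(\tilde g)))\le b_l&\forall l\in[M]\\ &(x,\hat y(\tilde g),\alpha\tilde g)\text{ satisfies (2.1) almost surely.}\end{array}\tag{4.1}$$

This is a convex stochastic program with one known, stagewise independent distribution.

**Theorem 1** *There is a universal constant $C$ such that the following holds. If $\gamma\in\mathbb F\subseteq\mathbb F(1)$, $\varepsilon\in(0,1]$ and $\alpha\ge C\omega(M)/\varepsilon$, then*

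$$Z_G(1,0)\le Z^*\le Z_G(\alpha,\varepsilon).$$

*More precisely, let $(x,\hat y)$ satisfy the last constraint of (4.1). Then there is a continuous non-anticipative rule $y$, integrable under every member of $\mathbb F(1)$, such that $(x,y(z),z)$ satisfies (2.1) for all $z\in\Re^N$ and*

$$\sup_{\mathbb P\in\mathbb F(1)}\mathrm E_{\mathbb P}f_l(y(\tilde z))\le\mathcal R_\varepsilon(f_l(\hat y(\tilde g))),\qquad l=0,\dots,M.\tag{4.2}$$

**Proof:** See Appendix A.1.

**Remark 1:** The theorem needs no complete recourse, boundedness or strict feasibility. The here-and-now decision of (4.1) is used unchanged.

**Remark 2:** If the forward and backward deviation bounds of independent components differ, divide each component by its larger bound. The upper bound then applies as stated. The lower bound becomes $Z_G(r,0)$, where $r$ is the least ratio of smaller to larger bound.

### 4.2 Example: The Margin Is Needed

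Let $N=1$, and require $y(z)\ge|z|$, $\mathrm Ey\le b$ and $\mathrm E(-y)\le-b$. With $\varepsilon=0$, Problem (4.1) is feasible whenever $b\ge\alpha$. Under $\mathbb F(1)$, the point mass at zero forces $y(0)=b$. The laws (3.2) then force $y(s)+y(-s)=2b$, which is impossible for $s>b$. Thus no inflation factor works for all instances when $\varepsilon=0$.

### 4.3 Remapping the Uncertainties at Random

We obtain the robust rule by averaging the Gaussian rule over a random scenario. A *remapping* is a Markov kernel $\kappa$ that assigns a law $\kappa_z$ on $\Re^N$ to each $z\in\Re^N$. We write $\kappa\varphi(z)=\int\varphi\,d\kappa_z$. We say that $\kappa$

- is *non-anticipative* if, for every $k$, the law of the first $k$ stages under $\kappa_z$ depends only on $z^{[k]}$, as in causal transport [1];
- has *scale* $\beta$ if $\kappa_z$ has mean $z/\beta$;
- is *Gaussian* if it maps $\gamma$ to $\gamma$.

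Gaussian remappings will be applied only to laws with densities, so they need only be defined almost everywhere. Composition preserves non-anticipativity and multiplies scales.

**Theorem 2** *There is a universal constant $C_0$ such that the following holds. For any nonnegative $\gamma$-integrable functions $\varphi_1,\dots,\varphi_M$, there is a non-anticipative remapping $\kappa$ of scale $\beta\le C_0\omega(M)$ with*

$$\sup_{\mathbb P\in\mathbb F(1)}\mathrm E_{\mathbb P}\,\kappa\varphi_l(\tilde z)\le7\int\varphi_l\,d\gamma\qquad\forall l\in[M].$$

*Each $\kappa_z$ has a bounded density with respect to $\gamma$, and $\kappa$ is the multilinear interpolation of its values on $\mathbb Z^N$.*

**Proof:** See Appendix A.2.

**Remark:** The functions $\varphi_l$ need not be convex. This is essential, because the individual costs of a rule that balances several constraints over several stages are generally not convex in the uncertainties.

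## 5 Distributionally Ambiguous Bounds for Nonnegative Functions

We prove Theorem 2 by first fixing one distribution for each $\varphi_l$. We make the average of these distributions exactly Gaussian, and then add noise until no $\varphi_l$ can gain much from the remaining differences.

### 5.1 Coupling with Sub-Gaussian Noise

The first step must keep each individual distribution sub-Gaussian, which requires a refinement of the Comparison Theorem. The idea of using log-concave conditional laws for this purpose is due to Hua, Song and Tudose [13]. We include a proof of the form we need.

**Proposition 1** *Let $\tilde\zeta\in\Re^n$ take countably many values $\zeta_i$ with probabilities $p_i>0$, and suppose $\mathrm E\,e^{\theta'\tilde\zeta}\le e^{|\theta|^2}$ for all $\theta$. Let $c_0=3c_\star$. Then there are laws $\nu_i$ with $\sum_ip_i\nu_i=\gamma_n$ and*

$$\int e^{\theta'(x-\zeta_i/c_0)}\,\nu_i(dx)\le e^{|\theta|^2/2}\qquad\forall\theta,\ i.\tag{5.1}$$

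*In particular, $\nu_i$ has mean $\zeta_i/c_0$.*

**Proof:** See Appendix B.1.

### 5.2 Reduction to Bounded Functions

The next result, a stopping argument in the spirit of Gundy [12], keeps the size of the costs out of the final bound.

**Proposition 2** *Let $\varphi_1,\dots,\varphi_M\ge0$ have Gaussian mean one, and let $B>M$. There is a non-anticipative Gaussian remapping $D$ of scale 2 such that $D\varphi_l\le\psi_l+R_l$ for every $l$, where*

$$\tfrac12\le\psi_l\le B,\qquad\int\psi_l\,d\gamma=1,\qquad R_l\ge0,\qquad\int R_l\,d\gamma\le M/B.$$

**Proof:** See Appendix B.2.

### 5.3 Vector Stages

In the next two propositions, $B\ge2$, $h=\ln(2B)$, and the law $\mu$ and function $\psi$ satisfy

$$\mu\in\mathbb F(\sqrt2),\qquad\mu\le B\gamma,\qquad\tfrac12\le\psi\le B,\qquad\int\psi\,d\gamma=1.\tag{5.2}$$

Let $\Gamma_\rho$ send $x$ to $\rho x+\sqrt{1-\rho^2}\,\tilde g$. This is a non-anticipative Gaussian remapping of scale $1/\rho$.

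**Proposition 3** *Let $S=\Gamma_{1/(32\sqrt h)}$. Under (5.2), $\int S\psi\,d\mu\le6$.*

**Proof:** See Appendix B.3.

**Remark:** Hypercontractivity alone requires a scale of order $h$. The improvement to $\sqrt h$ uses the sub-Gaussianity of $\mu$.

### 5.4 Scalar Stages

With scalar stages we can use a remapping whose output law is affine in the input except on rare events. The affine part is invisible, because every conditional mean is zero.

**Proposition 4** *Suppose the stages are scalar. There is a componentwise Gaussian remapping $S$, depending only on $B$ and of scale $c_\star\sqrt{8\pi\ln(9600h^3)}$, such that $\int S\psi\,d\mu\le6$ under (5.2).*

**Proof:** See Appendix B.4.

## 6 Sharpness of the Approximation

### 6.1 Example: Decomposing a Vector

Let $a^1,\dots,a^M$ be a maximal $\frac12$-separated set of unit vectors in $\Re^N$. Comparing volumes gives $M\le5^N$. Every unit vector $\theta$ has $\theta'a^j\ge\frac12$ for some $j$, so the convex hull of the $a^j$ contains the ball of radius $\frac12$. Hence there is a measurable $\hat y(z)\ge0$ with $\sum_j\hat y_j(z)a^j=z$ and $\sum_j\hat y_j(z)\le2|z|$.

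Set $b_j=\mathrm E\,\hat y_j(\tilde g)$, so that $\sum_jb_j\le2\sqrt N$. With all decisions taken after $\tilde z$ is revealed, consider

$$\sum_{j=1}^My_j(\tilde z)a^j=\tilde z,\qquad y(\tilde z)\ge0,\qquad\mathrm E_{\mathbb P}\,y_j(\tilde z)\le\lambda b_j\quad\forall j\in[M].\tag{6.1}$$

**Theorem 3** *Let $N\ge5$.*

1. *For $\mathbb P=\gamma$, and for each $\mathbb P\in\mathbb F(1/c_\star)$ separately, (6.1) is feasible with $\lambda=1$.*
2. *If one rule satisfies (6.1) with $\lambda=2$ for all $\mathbb P\in\mathbb F(\sigma)$ with independent components, then $\sigma\le12/\sqrt{\ln(N/4)}$.*
3. *If there is one vector stage, and one rule satisfies (6.1) with $\lambda=2$ for all $\mathbb P\in\mathbb F(\sigma)$, then $\sigma\le10/\sqrt N$.*

**Proof:** See Appendix C.1.

### 6.2 The Price of Ambiguity

Consider instances with at most $M$ expectation constraints, whose functions $f_l$ are nonnegative on the box $[\underline y,\overline y]$. Let $\Pi(M)$ be the infimum of those $\alpha$ for which the following holds in every such instance: if the constraints are feasible under each $\mathbb P\in\mathbb F(\alpha)$ separately, then they are feasible for the whole family $\mathbb F(1)$ once each $f_l$ is halved. Define $\Pi_{\rm ind}(M)$ in the same way, using only distributions with independent components.

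**Corollary 1** *As $M\to\infty$,*

$$\Pi_{\rm ind}(M)=\Theta\big(\sqrt{\log\log M}\big),\qquad\Pi(M)=\Theta\big(\sqrt{\log M}\big).$$

*For each fixed $\varepsilon\in(0,1]$, the order $\omega(M)$ in Theorem 1 is optimal for both scalar and vector stages.*

**Proof:** See Appendix C.2.

### 6.3 Comparison with Deflected Linear Decision Rules

For independent components, Theorem 1 and homogeneity show that (6.1) with $\lambda=2$ is robustly feasible up to $\sigma$ of order $1/\sqrt{\log N}$. Deflecting an affine rule, as in [8, 11], reaches at most order $1/\sqrt N$.

To see this, write such a rule as $y=r+\sum_j(-r_j)^+p^j$. Here $r_j(z)=r_j^0+r^{j\prime}z$ and $\sum_jr_j(z)a^j=z$. Each direction satisfies $p^j\ge0$, $p^j_j=1$ and $\sum_ip^j_ia^i=0$, so its entries sum to at least 2. Hence $\sum_jy_j\ge\sum_j|r_j|$. Taking the trace of $\sum_ja^jr^{j\prime}=I$ gives $\sum_j|r^j|\ge N$. Already for $\tilde z=\sigma\tilde g$, feasibility therefore requires $\sigma\sqrt{2/\pi}\,N\le4\sqrt N$.

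## 7 Conclusions

We have compared distributionally robust and Gaussian linear programs with fixed recourse, nested information and a common bound on the directional deviations. Up to a fixed semideviation margin, they differ by a noise inflation of exact worst-case order $\sqrt{\log\log M}$ for scalar stages and $\sqrt{\log M}$ for vector stages.

The argument does not give an efficient way to compute the robust recourse rule, and it does not exploit information on the support. We also leave open the optimal dependence on $\varepsilon$, stages of intermediate dimension, and non-nested information sets.

## Appendix A Proofs of the Gaussian Approximation

### A.1 Proof of Theorem 1

The inequality $Z_G(1,0)\le Z^*$ holds because $\gamma\in\mathbb F$. The other inequality follows from (4.2), which we now prove.

Let $m_l=\mathrm Ef_l(\hat y(\tilde g))$. Apply Theorem 2 to the $M+2$ functions $|\hat y|$ and $\varphi_l=(f_l(\hat y)-m_l)^+$, $l=0,\dots,M$. This gives $\kappa$ of scale $\beta\le C_0\omega(M+2)\le2C_0\omega(M)$. Take $C=14C_0$, so that $s=\beta/\alpha\le\varepsilon/7$, and define

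$$y(z)=(1-s)\int\hat y\,d\gamma+s\int\hat y\,d\kappa_z.$$

By Theorem 2, this rule is continuous, non-anticipative and integrable under every member of $\mathbb F(1)$.

The law $(1-s)\gamma+s\kappa_z$ has a density, and its mean is $z/\alpha$. For fixed $x$, the constraints (2.1) are linear in $(y,z)$. Integrating them against this law shows that $(x,y(z),z)$ satisfies (2.1). Finally,

$$f_l(y(z))=m_l+s\int\big(f_l(\hat y)-m_l\big)\,d\kappa_z\le m_l+s\,\kappa\varphi_l(z).$$

Taking expectations and using $7s\le\varepsilon$ gives (4.2). ■

### A.2 Proof of Theorem 2

We may assume that each $\varphi_l$ has Gaussian mean one.

*Step 1: Rounding.* Round each component of $z$ to a neighboring integer, independently and without bias. This remapping is non-anticipative and has scale one. By Hoeffding's lemma, it multiplies the bound in (3.1) by at most $e^{|\theta|^2/8}$. It therefore maps $\mathbb F(1)$ into the convex family $\mathbb G$ of members of $\mathbb F(\sqrt2)$ supported on $\mathbb Z^N$.

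It suffices to construct $\kappa_z$ for $z\in\mathbb Z^N$ and prove the bound over $\mathbb G$. Let $\mathbb P^0\in\mathbb G$ be the rounding of $\gamma$, which gives positive mass to every lattice point.

*Step 2: Fixed adversaries.* Fix $\mathbb P^1,\dots,\mathbb P^M\in\mathbb G$, and let $\bar{\mathbb P}\in\mathbb G$ be the average of $\mathbb P^0,\dots,\mathbb P^M$. For each stage $k$ and history $z^{[k-1]}$, apply Proposition 1 to the conditional law of $\tilde z^k$ under $\bar{\mathbb P}$. Given $z$, draw $X^k$ from the resulting law attached to $z^k$, independently across stages. This is a non-anticipative remapping of scale $c_0$.

Under $\bar{\mathbb P}$, the vector $X^k$ is standard Gaussian given $(\tilde z^{[k-1]},X^{[k-1]})$. Hence $X\sim\gamma$, and the law $\mu_l$ of $X$ under $\mathbb P^l$ satisfies $\mu_l\le(M+1)\gamma$. By (5.1),

$$\mathrm E_{\mathbb P^l}\big(e^{\theta'X^k}\mid\tilde z^{[k-1]},X^{[k-1]}\big)\le e^{|\theta|^2/2+|\theta|^2/c_0^2}\le e^{|\theta|^2},$$

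so $\mu_l\in\mathbb F(\sqrt2)$.

Let $B=M(M+1)$. Apply to $X$ the remapping $S$ of Proposition 3 or 4, as appropriate, and then $D$ of Proposition 2. Call the whole composition $\kappa$. It is non-anticipative, and its scale $\beta\le C_0\omega(M)$ does not depend on the $\mathbb P^l$. Moreover,

$$\mathrm E_{\mathbb P^l}\,\kappa\varphi_l(\tilde z)\le\int S\psi_l\,d\mu_l+(M+1)\int SR_l\,d\gamma\le6+\frac{(M+1)M}{B}=7.\tag{A.1}$$

Since $\kappa$ maps $\bar{\mathbb P}$ to $\gamma$, we also have

$$\kappa_z\le\frac{M+1}{\mathbb P^0(z)}\,\gamma\qquad\forall z\in\mathbb Z^N.\tag{A.2}$$

*Step 3: All adversaries.* Let $\mathcal K$ be the set of non-anticipative families $(\kappa_z)_{z\in\mathbb Z^N}$ of scale $\beta$ that satisfy (A.2). Identify each law with its density in $L^\infty(\gamma)$. The conditions on mass, mean and marginals are linear and weak\* closed. Thus $\mathcal K$ is nonempty, convex and compact in the product of the weak\* topologies.

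For $l\in[M]$, $\mathbb P\in\mathbb G$ and finite $A\subset\mathbb Z^N$, the functional

$$J_{l,\mathbb P,A}(\kappa)=\sum_{z\in A}\mathbb P(z)\,\kappa\varphi_l(z)$$

is linear and continuous. We need a member of $\mathcal K$ at which all these functionals are at most 7.

If none exists, compactness gives finitely many of them, $J_1,\dots,J_r$, that cannot be at most 7 simultaneously. Separation in $\Re^r$ gives weights $w_i\ge0$, summing to one, with $\sum_iw_iJ_i>7$ on $\mathcal K$. Let $\mathbb P^l$ be the weighted average of the distributions that occur with index $l$, or $\mathbb P^0$ if their total weight is zero. The remapping from Step 2 then has $\sum_iw_iJ_i\le7$ by (A.1), a contradiction. ■

## Appendix B Proofs of the Bounds

Symbols introduced in each proof are local to it.

### B.1 Proof of Proposition 1

Put $w_i=\zeta_i/c_0$, and first suppose that there are finitely many values, not necessarily distinct. For affine functions $A_i$ on $\Re^n$ and $G\sim\gamma_n$, let

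$$\Phi(A)=\mathrm E\ln\sum_ip_ie^{A_i(G)}-\sum_ip_iA_i(w_i).$$

Since $\mathrm EG=\sum_ip_iw_i=0$, adding one affine function to all the $A_i$ leaves $\Phi$ unchanged. We may therefore fix $A_1=0$.

Let $F=\max_iA_i$ and $\Psi(A)=\mathrm EF(G)-\sum_ip_iA_i(w_i)$. Then $\Phi\ge\Psi+\ln\min_ip_i$, and $\Psi$ is continuous and positively homogeneous. By the Comparison Theorem and convexity,

$$\Psi(A)\ge\mathrm EF(G)-\mathrm EF(\sqrt2G/3)\ge\tfrac12\big(\mathrm EF(G)-F(0)\big).$$

The right side is positive unless $F$ is affine. If $F$ is affine, the $A_i$ have equal slopes and are therefore constants. Then $\Psi(A)=\max_iA_i-\sum_ip_iA_i$, which is positive unless $A=0$. Hence $\Phi$ is coercive and has a minimizer.

At the minimizer, the first-order conditions say that

$$\nu_i(dx)=\frac{e^{A_i(x)}}{\sum_jp_je^{A_j(x)}}\,\gamma_n(dx)$$

has mass one and mean $w_i$. Clearly $\sum_ip_i\nu_i=\gamma_n$. Every exponential tilt of $\nu_i$ has a log-concave density with respect to $\gamma_n$, and hence covariance at most $I$ by the Brascamp–Lieb inequality [6]. So the logarithm of the moment generating function of $\nu_i$ has Hessian at most $I$. This proves (5.1).

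For infinitely many values, merge all but the first $r$ into their conditional mean. Jensen's inequality preserves the hypothesis. For each fixed $i$, the resulting laws are tight as $r\to\infty$, by (5.1). Take weak limits $\nu_i$ along a diagonal subsequence. They satisfy (5.1) and $\sum_ip_i\nu_i\le\gamma_n$. Both sides have mass one, so equality holds. ■

### B.2 Proof of Proposition 2

Let $W$ and $\bar W$ be independent scalar Brownian motions on $[0,N]$, and let $(\mathcal F_t)$ be the filtration of $W$. Let $X\sim\gamma$ be the vector of unit increments of $W$. The continuous nonnegative martingale $m_t=\mathrm E(\sum_l\varphi_l(X)\mid\mathcal F_t)$ starts at $M$. Let $\tau$ be the first time it reaches $B$, or $N$ if it never does. Then $m_\tau\le B$ and $\mathbb P(\tau<N)\le M/B$.

Exchange the two paths at time $\tau$:

$$W^{(1)}_t=W_{t\wedge\tau}+\bar W_t-\bar W_{t\wedge\tau},\qquad W^{(2)}_t=\bar W_{t\wedge\tau}+W_t-W_{t\wedge\tau}.$$

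By the strong Markov property, both are Brownian motions, and $W^{(2)}$ is independent of $\mathcal F_\tau$. Let $X^{(1)},X^{(2)}$ be their vectors of unit increments. Choose one by a fair coin, and let $D_x$ be its law given $X=x$.

This remapping is Gaussian. It has scale 2, because $W^{(1)}+W^{(2)}=W+\bar W$. Its first $i$ output components depend only on the coin, on $\bar W$, and on $W$ up to time $i$. The conditional law of these given $X$ depends only on $X_1,\dots,X_i$, so $D$ is non-anticipative.

We have $\mathrm E(\varphi_l(X^{(1)})\mid W)=\mathrm E(\varphi_l(X)\mid\mathcal F_\tau)\le B$. On $\{\tau=N\}$ we have $\mathrm E(\varphi_l(X^{(2)})\mid W)=1$. Thus $D\varphi_l\le\psi_l+R_l$, where

$$\psi_l(X)=\tfrac12+\tfrac12\mathrm E\big(\varphi_l(X^{(1)})\mid X\big),\qquad R_l(X)=\tfrac12\mathrm E\big(\varphi_l(X^{(2)})\mathbb 1_{\{\tau<N\}}\mid X\big).$$

The function $\psi_l$ has the required properties. Independence gives $\int R_l\,d\gamma=\frac12\mathbb P(\tau<N)\le M/B$. ■

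### B.3 Proof of Proposition 3

We call two standard $N$-dimensional Brownian motions $\rho$-correlated if they form a joint Brownian motion with cross-covariance $\rho tI$.

#### B.3.1 Lemma: Decoupling

**Lemma 1** *Let $W,\bar W$ be $\rho$-correlated, with $0<\rho<1$. Let $u$ be a function of $W$ and $v$ a function of $\bar W$, with values in a separable Hilbert space and $\|u\|^2,\|v\|^2\le h$. Let $v^\circ$ be a copy of $v$ independent of $u$. For $\lambda>0$ and $p=1+\rho$,*

$$\mathrm E\,e^{\lambda\langle u,v\rangle}\le e^{\rho\lambda h}\left(\mathrm E\,e^{p^2\lambda\langle u,v^\circ\rangle}\right)^{1/p}.$$

**Proof:** By projection and bounded convergence, we may assume that the space has finite dimension. Let $G$ be an independent standard Gaussian vector in it, and put $e(w)=\exp(\langle G,w\rangle-\|w\|^2/2)$. Then

$$\mathrm E_G\,e(w_1)e(w_2)=e^{\langle w_1,w_2\rangle},\qquad e(w)^p=e(pw)\,e^{p\rho\|w\|^2/2}.$$

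Nelson's hypercontractive inequality [18] gives $\mathrm E\,F_1(W)F_2(\bar W)\le\|F_1\|_p\|F_2\|_p$. Apply it for fixed $G$, with $s=\sqrt\lambda$:

$$\mathrm E\,e^{\lambda\langle u,v\rangle}=\mathrm E_G\mathrm E\big(e(su)e(sv)\mid G\big)\le e^{\rho\lambda h}\,\mathrm E_G\Big[\mathrm E\big(e(psu)e(psv^\circ)\mid G\big)^{1/p}\Big].$$

Jensen's inequality moves $\mathrm E_G$ inside the power, which proves the claim. ■

#### B.3.2 Proof of Proposition 3

Let $\rho=1/(8\sqrt h)$, $F=\Gamma_{1/2}\big((1+d\mu/d\gamma)/2\big)$ and $\Psi=\Gamma_{1/2}\psi$. The operators $\Gamma_r$ are self-adjoint in $L^2(\gamma)$, and $S=\Gamma_{1/2}\Gamma_\rho\Gamma_{1/2}$. Hence

$$\int S\psi\,d\mu\le2J,\qquad J=\int F\,\Gamma_\rho\Psi\,d\gamma.$$

It suffices to show that $J\le e$.

*Regularity.* Both $F$ and $\Psi$ have Gaussian mean one, values in $[\frac12,B]$ and bounded derivatives. The law $F\gamma$ has moment generating function at most $e^{|\theta|^2}$. By Gaussian integration by parts, $\sqrt3\,\nabla\ln F(x)$ is the mean of a law whose density with respect to $\gamma$ is at most $2B=e^h$. By Jensen's inequality, the mean $m$ of such a law satisfies $e^{|m|^2}\le e^{h+|m|^2/2}$. Thus $|\nabla\ln F|^2\le h$, and the same holds for $\Psi$.

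*Change of measure.* Let $X,Y$ be $\rho$-correlated Brownian motions on $[0,1]$ under a measure $\mathbb W$, so that $J=\mathrm E_{\mathbb W}F(X_1)\Psi(Y_1)$. With $(P_t)$ the heat semigroup, introduce the Föllmer drifts [9, 15]

$$u_t=\nabla\ln P_{1-t}F(X_t),\qquad v_t=\nabla\ln P_{1-t}\Psi(Y_t).$$

They are bounded by $\sqrt h$ and uniformly Lipschitz in the state. Itô's formula gives $\ln F(X_1)=\int u'dX-\frac12\int|u|^2dt$, and likewise for $\Psi$.

Put $\xi=(u-\rho v)/(1-\rho^2)$ and $\chi=(v-\rho u)/(1-\rho^2)$, so that $u=\xi+\rho\chi$ and $v=\chi+\rho\xi$. Define $\mathbb Q$ by

$$\ln\frac{d\mathbb Q}{d\mathbb W}=\int\xi'dX+\int\chi'dY-\frac12\int(\xi'u+\chi'v)\,dt.$$

By Girsanov's theorem, $W=X-\int u\,dt$ and $\bar W=Y-\int v\,dt$ are $\rho$-correlated Brownian motions under $\mathbb Q$. The equations for $X$ and $Y$ have unique strong solutions, so $u$ is a function of $W$ and $v$ is a function of $\bar W$.

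Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2([0,1];\Re^N)$, and let $L=\rho\int\chi'dW+\rho\int\xi'd\bar W$. Subtracting the expressions above,

$$\ln\Big(F(X_1)\Psi(Y_1)\frac{d\mathbb W}{d\mathbb Q}\Big)=L+\frac\rho2\int(\chi'u+\xi'v)\,dt\le L+\frac{\rho}{1-\rho^2}\langle u,v\rangle.$$

The quadratic variation of $L$ is at most $2\rho^2h/(1-\rho)\le4\rho^2h$. Put $\lambda=2\rho/(1-\rho^2)\le3\rho$. The Cauchy–Schwarz inequality gives

$$J^2\le e^{8\rho^2h}\,\mathrm E_{\mathbb Q}\,e^{\lambda\langle u,v\rangle}.\tag{B.1}$$

*The drift is sub-Gaussian.* Under $\mathbb Q$, the path $X$ has density $F(X_1)$ with respect to Wiener measure. So $X_1\sim F\gamma$, and $X$ is a Brownian bridge given $X_1$. For a deterministic function $\theta$ with $\bar\theta=\int\theta\,dt$, the integral $\int\theta'dX$ is therefore $\bar\theta'X_1$ plus an independent centered Gaussian of variance $\|\theta\|^2-|\bar\theta|^2$. Hence $\mathrm E_{\mathbb Q}\exp\int\theta'dX\le e^{\|\theta\|^2}$. Since $\langle\theta,u\rangle=\int\theta'dX-\int\theta'dW$, Cauchy–Schwarz gives

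$$\mathrm E_{\mathbb Q}\,e^{\langle\theta,u\rangle}\le e^{3\|\theta\|^2}.$$

Use this with $\theta=p^2\lambda v^\circ$ in Lemma 1. Since $p\le3/2$, inequality (B.1) yields

$$J^2\le\exp\big(8\rho^2h+\rho\lambda h+3p^3\lambda^2h\big)\le e^{103\rho^2h}\le e^2.\qquad■$$

### B.4 Proof of Proposition 4

Let $a^2=16\ln(9600h^3)$ and $\eta=20e^{-a^2/32}$, so that $\eta^2=1/(24h^3)$.

*The remapping.* For $x\in\Re$, define a density $k(x,\cdot)$ with respect to $\gamma_1$ whose mean is $\sqrt{2/\pi}\,x/a$, as follows.

- If $|x|\le a$, let $k(x,y)=1+(x/a)\operatorname{sgn}y$.
- If $|x|>a$, condition $\gamma_1$ on $\{y\operatorname{sgn}x>s\}$, with $s\ge0$ chosen to give that mean.

In the second case $s\le\sqrt{2/\pi}\,|x|/a$, and the density on the tail equals $2(|x|/a)e^{s^2/2}$. Thus in both cases

$$k(x,y)=1+\frac xa\operatorname{sgn}y+\Delta(x,y),\qquad|\Delta(x,y)|\le w(x):=4e^{x^2/a^2}\mathbb 1_{\{|x|>a\}}.$$

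Call a law $\nu$ on $\Re$ *admissible* if its moment generating function is at most $e^{\theta^2}$. Averaging over a Gaussian $\theta$ gives $\int e^{x^2/8}d\nu\le\sqrt2$. Since $a^2\ge32$,

$$\int w^2d\nu\le16\sqrt2\,e^{-a^2/16}\le\eta^2/16.\tag{B.2}$$

Let $Q$ be the output law of $k$ when the input is $\gamma_1$. It is symmetric, and by (B.2) its density with respect to $\gamma_1$ lies in $[\frac12,2]$. The Comparison Theorem gives a kernel of scale $c_\star$ that maps $Q$ to $\gamma_1$. Let $S$ apply $k$ and then this kernel to each component independently. Then $S$ is Gaussian and has scale $c_\star a\sqrt{\pi/2}$, as stated.

*One component.* Let $H(\nu)^2=\int(\sqrt{d\nu}-\sqrt{d\gamma_1})^2$. For an admissible input $\nu$, write the output density of $k$ with respect to $Q$ as $1+r$. Because $\nu$ and $\gamma_1$ are centered, only $\Delta$ contributes to $r$. By Cauchy–Schwarz and (B.2),

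$$\sup|r|\le2\int w\,d|\nu-\gamma_1|\le2H(\nu)\Big(2\int w^2d(\nu+\gamma_1)\Big)^{1/2}\le\eta H(\nu).\tag{B.3}$$

*All components.* Let $X\sim\mu$, and let $Y$ be obtained by applying $k$ componentwise. Let $\mu_i$ be the law of $X_i$ given $X_{<i}$, and $\nu_i$ its law given $Y_{<i}$. Since $\nu_i=\mathrm E(\mu_i\mid Y_{<i})$, both are admissible. Put $A=\sum_iH(\mu_i)^2$ and $\bar A=\sum_iH(\nu_i)^2$.

Let $\ell_i=(d\mu_i/d\gamma_1)(X_i)$. Then $\mathrm E(\ell_i^{-1/2}\mid X_{<i})=1-H(\mu_i)^2/2$, so

$$\mathrm E\Big(e^{A/2}\prod_i\ell_i^{-1/2}\Big)\le1.$$

As $\prod_i\ell_i\le B$, we get $\mathrm E\,e^{A/2}\le e^{h/2}$. The inequality $t^h\le(2h/e)^he^{t/2}$ then gives $\|A\|_h\le2h$, where $\|\cdot\|_h$ is the $L^h$ norm.

By convexity, $H(\nu_i)^2\le\mathrm E(H(\mu_i)^2\mid Y_{<i})$. The dual form of Doob's inequality [10] states that $\|\sum_i\mathrm E(V_i\mid\mathcal G_i)\|_h\le h\|\sum_iV_i\|_h$ for nonnegative $V_i$, increasing $\sigma$-fields $\mathcal G_i$ and $h\ge1$. Hence $\|\bar A\|_h\le2h^2$, and Markov's inequality gives

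$$\mathbb P(\bar A>6h^2)\le e^{-h}.\tag{B.4}$$

The density of $Y$ with respect to $Q^{\otimes N}$ is $\prod_i(1+r_i)$, where $1+r_i$ is the conditional density of $Y_i$ given $Y_{<i}$. By (B.3), $|r_i|\le s_i:=\eta H(\nu_i)$. Also $\mathrm E(r_i\mid Y_{<i})=\int r_i^2\,dQ\le s_i^2$. Hoeffding's lemma gives

$$\mathrm E\big(e^{2hr_i}\mid Y_{<i}\big)\le e^{(2h+2h^2)s_i^2}\le e^{4h^2s_i^2}.$$

The resulting exponential supermartingale shows that

$$\mathbb P\Big(\sum_ir_i>1,\ \bar A\le6h^2\Big)\le e^{-2h+24h^4\eta^2}=e^{-h}.$$

Together with (B.4), this shows that the density of $Y$ exceeds $e$ with probability at most $2e^{-h}=1/B$.

Finally, let $\bar\psi$ be the result of applying the second kernel componentwise to $\psi$. It is at most $B$ and has mean one under $Q^{\otimes N}$. Therefore $\int S\psi\,d\mu=\mathrm E\,\bar\psi(Y)\le e+1\le6$. ■

## Appendix C Proofs of Sharpness

### C.1 Proof of Theorem 3

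*Statement 1.* For $\gamma$, use $\hat y$. For $\mathbb P\in\mathbb F(1/c_\star)$, the Comparison Theorem gives a coupling with $\tilde z=\mathrm E(\tilde g\mid\tilde z)$. Use $y(\tilde z)=\mathrm E(\hat y(\tilde g)\mid\tilde z)$.

For the other two statements, note that any distributions $\mathbb P^1,\dots,\mathbb P^M$ from the relevant family must satisfy

$$\sum_j\mathrm E_{\mathbb P^j}\,y_j(\tilde z)\le2\sum_jb_j\le4\sqrt N.\tag{C.1}$$

*Statement 2.* Let $\delta=N^{-1/2}$ and $s^2=\ln(1/(2\delta))=\frac12\ln(N/4)$. Under $\mathbb P^0$, let the components be independent, equal to each of $\pm\sigma s$ with probability $\delta/2$, and zero otherwise. Put

$$t_{ji}(z)=|a^j_i|\big(\mathbb 1_{\{z_i\ne0\}}-\delta\big),$$

and let $\mathbb P^j$ have density $\prod_i(1+t_{ji})$ with respect to $\mathbb P^0$. Its components are independent, symmetric, and nonzero with probability at most $2\delta=e^{-s^2}$. By (3.2), all of $\mathbb P^0,\dots,\mathbb P^M$ lie in $\mathbb F(\sigma)$.

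We have $t_{ji}\ge-\frac12$ and $\sum_it_{ji}^2\le1$. Using $\ln(1+t)\ge t-t^2$, then $e^{t-1}\ge t$, and finally $\delta\sum_i|a^j_i|\le1$, we obtain

$$\frac{d\mathbb P^j}{d\mathbb P^0}(z)\ge\exp\Big(\sum_it_{ji}-1\Big)\ge\sum_it_{ji}\ge\frac{a^{j\prime}z}{\sigma s}-1.$$

Multiply by $y_j(z)\ge0$, sum over $j$ and integrate. Applying (C.1) to the $\mathbb P^j$ and also to $\mathbb P^0$,

$$4\sqrt N\ge\frac{\mathrm E_{\mathbb P^0}|\tilde z|^2}{\sigma s}-\sum_j\mathrm E_{\mathbb P^0}\,y_j(\tilde z)\ge\sigma s\sqrt N-4\sqrt N.$$

Hence $\sigma\le8/s\le12/\sqrt{\ln(N/4)}$.

*Statement 3.* Let $s=\sigma/\sqrt2$, and let $\mathbb P^j$ be the law of $s(\tilde g\pm a^j)$ with an independent fair sign. This law lies in $\mathbb F(\sigma)$. At $z=sg$, its density with respect to the law of $s\tilde g$ is $e^{-1/2}\cosh(a^{j\prime}g)\ge e^{-1/2}a^{j\prime}g$. By (C.1),

$$4\sqrt N\ge e^{-1/2}\,\mathrm E\sum_jy_j(s\tilde g)\,a^{j\prime}\tilde g=e^{-1/2}sN.$$

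Hence $\sigma\le4\sqrt{2e/N}\le10/\sqrt N$. ■

### C.2 Proof of Corollary 1

The law of $\alpha\tilde g$ belongs to $\mathbb F(\alpha)$ and has independent components. Take a solution that is feasible for this law and apply (4.2) with $\varepsilon=1$. Since $\mathcal R_1(Y)\le2\,\mathrm EY$ for $Y\ge0$, this gives both upper bounds.

For the lower bounds, take (6.1) with $N=\lfloor\log_5M\rfloor$. The system is homogeneous: scaling the uncertainties, as in the usual measure of conservatism [2], is equivalent to scaling all the $b_j$ inversely. With budgets $c_\star\alpha b_j$, statement 1 of Theorem 3 makes every member of $\mathbb F(\alpha)$ separately feasible. If one rule serves all of $\mathbb F(1)$ after the costs are halved, then statements 2 and 3 apply with $\sigma=1/(c_\star\alpha)$. They give

$$\Pi_{\rm ind}(M)\ge\frac{\sqrt{\ln(N/4)}}{12c_\star},\qquad\Pi(M)\ge\frac{\sqrt N}{10c_\star}.$$

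Finally, with budgets $2\alpha b_j$, the rule $\alpha\hat y$ is feasible in (4.1) for every $\varepsilon\le1$. If Theorem 1 holds with inflation $\alpha$, statements 2 and 3 therefore apply with $\sigma=1/\alpha$. This forces $\alpha=\Omega(\omega(M))$ in both cases. ■
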